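# The $N^{3/2}$ Barrier for Subsample Annealing in Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample annealing runs a Gibbs sampler on a growing subsample of the data. Obermeyer, Glidden and Jonas introduced it, derived linear running time in two toy models, and left open what it can do for a nonparametric mixture. We determine the optimal cost of this family of algorithms for the Dirichlet process mixture of Gaussians with known covariance: it is of order $N^{3/2}$, where $N$ is the number of datapoints.

On data from any fixed finite mixture, a linear schedule without churn samples the posterior in total variation once the number of steps is $\gg N^{3/2}$. Conversely, already on data from a single Gaussian, every schedule with $o(N^{3/2})$ steps fails, with or without churn, monotone or not. After $B$ steps, a fraction at least of order $B^{-1/3}$ of the data lies in spurious clusters. On the same data, Gibbs sampling from the prior needs at least order $N^2/\log^2N$ steps. The barrier disappears if the sampler may use its current clustering to choose which point to update: a simple such rule needs only $N^{1+\eta}$ steps, for any $\eta>0$.

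## 1 Introduction

The collapsed Gibbs sampler for the Dirichlet process mixture model (DPMM) is built from two operations. One removes a datapoint from its cluster, and the other assigns a datapoint given the rest. Obermeyer, Glidden and Jonas [1] observed that these operations can be scheduled freely, so that the number of assigned points acts as an inverse temperature. Their aim was inference that scales linearly with the data. They derived a speedup $N^2\to N$ in a two-urn model, asked when annealing helps in general, and suggested that for DPMMs the gain might be only polynomial.

This paper finds the best that any schedule can do for a DPMM. All costs below count single-site steps, and accuracy means total variation distance to the exact posterior on clusterings.

| Strategy | Steps | Data |
|---|---|---|
| Gibbs sampling from the prior | $o(N^2/\log^2N)$ fail | one Gaussian |
| Any schedule, with or without churn | $o(N^{3/2})$ fail | one Gaussian |
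| Linear annealing without churn | $\omega(N^{3/2})$ suffice | any finite mixture |
| The same, scanning by cluster | $N^{1+\eta}$ suffice | any finite mixture |

The two middle rows are the main result, and they match with no logarithmic gap. Annealing gives a real speedup, but no choice of schedule gives linear scaling.

Section 2 defines the model and the algorithms. Section 3 explains the exponent and states the theorems. Sections 4 and 5 discuss earlier work and limitations. Proofs are in the appendices.

## 2 Inference via Subsample Annealing

### 2.1 The DPMM Model

Fix $d\ge1$, $\alpha>0$, a closed cube $\Theta\subset\mathbb R^d$, and a probability measure $H$ on $\Theta$ with density bounded above and away from zero. Uniform and truncated normal priors are examples. Let $\varphi_\theta$ be the $N(\theta,I)$ density, and put $p_G=\int\varphi_\theta\,G(d\theta)$. The model draws $G\sim\mathrm{DP}(\alpha H)$ and then draws datapoints independently from $p_G$.

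The actual data $X_1,\dots,X_N$ are i.i.d. from $p^*=p_{G^*}$, where
$$G^*=\sum_{j=1}^k w_j^*\delta_{\theta_j^*}$$
has positive weights and distinct atoms in the interior of $\Theta$. The algorithms do not know $k$. We write $\pi_n$ for the posterior on partitions $z$ of the first $n$ points, and $K(z)$ for the number of clusters. Constants may depend on $d,\alpha,H,G^*$.

### 2.2 Gibbs Sampling in DPMMs

Let cluster $c$ have $m_c$ points, and let $H_c$ be the posterior of its parameter. To *assign* a point $i$ is to put it in cluster $c$, or in a new cluster, with probabilities proportional to
$$m_c\,p_{H_c}(X_i)\qquad\text{and}\qquad \alpha\,p_H(X_i).$$
The predictive density of a clustering $z$ of $n$ points is $p_{G_z}$, where $G_z=(\alpha H+\sum_c m_cH_c)/(n+\alpha)$.

A *scan* $\sigma(z,\cdot)$ is a probability distribution on indices. A Gibbs step draws $i\sim\sigma(z,\cdot)$. It then picks $z'$, agreeing with $z$ off $i$, with probability proportional to $\pi_n(z')\sigma(z',i)$. We use two scans.

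- The **uniform scan** has $\sigma=1/n$. This is the usual sampler [2]: remove a random point and assign it again.
- The **cluster scan**, adapted from Newman [3], picks a uniform cluster and then a uniform point in it. If $K'$ clusters remain after the removal, the assignment weights become $\frac{m_c}{(m_c+1)K'}p_{H_c}(X_i)$ and $\frac{\alpha}{K'+1}p_H(X_i)$.

Either step is a conditional resampling of the pair $(z,i)$. Its kernel $P_n$ is therefore $\pi_n$-reversible and positive semidefinite, with Dirichlet form
$$\mathcal E_n(f)=\sum_{i=1}^n\pi_n\big(\sigma(\cdot,i)\,(f-g_i)^2\big).\tag{1}$$
Here $g_i$ is the mean of $f$ after updating $i$. It depends only on the partition of the other points.

### 2.3 Subsample Annealing Schedules

A *schedule* is a fixed sequence of $B$ operations, each a removal or an assignment. It starts with no points assigned and ends with all $N$ assigned. A removal takes out a uniformly random assigned point. An assignment chooses an unassigned index by any rule, possibly randomized, that sees earlier indices but neither the data values nor the clustering. The subsample size may rise and fall arbitrarily.

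Choosing a uniformly random unassigned index gives the *churning* algorithms of [1]. The Sequential+Gibbs strategy of [1] is also a schedule. Our upper bound concerns the following strategy.

```
Algorithm  Linear annealing without churn
1. Start with no points assigned.
2. for n = 1, ..., N:
3.     Assign point n.
4.     Perform T Gibbs steps on points 1, ..., n.
```

With the uniform scan this is a schedule with $B=N(2T+1)$. With the cluster scan it is not a schedule, because the point removed depends on the clustering.

The *error* of a strategy is $\mathbb E\|\nu-\pi_N\|_{\rm TV}$, where $\nu$ is the law of its output given the data.

## 3 Convergence Analysis

### 3.1 Interpreting the Exponent

We first give a heuristic, which the proofs do not rely on. With $n$ points, the likelihood cannot detect clusters smaller than $\sqrt n$, so the posterior contains spurious clusters of about that size. The uniform scan touches such a cluster once every $\sqrt n$ steps. Its size performs a random walk and needs about $n$ touches to change substantially. This gives $n^{3/2}$ steps.

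A cold start can split a true component into pieces of size of order $N$. Removing these takes about $N^2$ steps. Annealing removes them while they are still small, but each doubling of the subsample forces it to shrink the spurious clusters again.

### 3.2 Polynomial Speedup

For a finite measure $\Gamma$ on $\Theta$, write $\Gamma(g)=\int g\,d\Gamma$ and define
$$D(\Gamma)=\sup\{(\Gamma-G^*)(g):\|g\|_{C^2(\Theta)}\le1\}.$$

**Lemma 1.** *Draw the data and then $z\sim\pi_n$.*

*(a) The number of points outside the $k$ largest clusters is $O_P(\sqrt n)$.*

*(b) Every moment of $\sqrt n\,D(G_z)$ is bounded uniformly in $n$.*

(See Appendix A for the proof.) From now on, let $p=3/2$ for the uniform scan, and let $p>1$ be any fixed number for the cluster scan. Constants may depend on $p$. The next lemma says that the bulk of the posterior relaxes in $n^p$ steps.

**Lemma 2.** *There is $v_0$ such that, for $v\ge v_0$ and $n\ge e^v$, all functions $f$ satisfy*
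$$\operatorname{Var}_{\pi_n}f\le e^v n^p\,\mathcal E_n(f)+\delta\|f\|_\infty^2 .$$
*Here $\delta$ depends on the data but not on $f$, and $\mathbb E\delta\le C_qv^{-q}$ for every $q$.*

(See Appendix A for the proof.) The term $\delta$ covers rare states such as split components. Annealing enters these only with small probability.

**Lemma 3.** *Let $v\ge v_0$, $n\ge e^v$ and $T\ge e^{2v}n^{p-1}$. Start from $\pi_n$ and run linear annealing without churn up to any size $n'\in[n,2n]$. The expected total variation distance from $\pi_{n'}$ is at most $Cv^{-2}$.*

**Theorem 4.** *Let the data come from any fixed finite mixture as in Section 2.1. As $N\to\infty$, the error of linear annealing without churn tends to $0$ in each of these cases:*

*(a) the uniform scan, with $T/\sqrt N\to\infty$;*

*(b) the cluster scan, with $T\ge N^\eta$ for some fixed $\eta>0$.*

(See Appendix A for both proofs.)

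### 3.3 A Barrier for Every Schedule

Now let $k=1$, and call a point *spurious* if it lies outside the largest cluster. The next bound limits clustering quality in terms of the number of operations alone.

**Lemma 5.** *Let $k=1$. There are $c,C>0$ such that, for every schedule with $B\le N^2$ operations and every $\eta\in(0,1)$, the final fraction $s$ of spurious points satisfies*
$$\mathbb P\big(s\le\eta B^{-1/3}\big)\le C(\eta^c+N^{-c}).$$

(See Appendix B for the proof.) The idea is to measure time by the clock $\sum_t n_t^{-2}$, where $n_t$ is the subsample size. Over a final window of clock length $1/J$, new clusters accumulate a fraction of order $1/J$ of the data. The likelihood can remove them only through terms of size $\sum_t n_t^{-3/2}$ and $\sum_t(Jn_t)^{-1}$. By Hölder's inequality, both are small when $J^3\gg B$, whatever the schedule.

**Theorem 6.** *Let $k=1$. Every sequence of schedules with $B=o(N^{3/2})$ operations has error tending to $1$.*

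(See Appendix B for the proof.) Together with Theorem 4(a), this shows that linear annealing without churn is optimal in order among all schedules.

### 3.4 Cold Inference

The baseline Prior+Gibbs of [1] draws a partition from the prior and then runs Gibbs steps on all the data.

**Theorem 7.** *Let $k=1$. With either scan, Prior+Gibbs with $o(N^2/\log^2N)$ steps has error tending to $1$.*

(See Appendix B for the proof.) Thus annealing gains a factor of order at least $\sqrt N/\log^2N$. The almost linear bound of Theorem 4(b) is lost if we either replace annealing by a prior start or return to the uniform scan.

## 4 Related Work

Adding datapoints one at a time while resampling old labels is the incremental Gibbs sampler of Canini, Shi and Griffiths [4]. It is an instance of the sequential MCMC of Yang and Dunson [5]. Particle and tempering versions appear in [6, 7]. Johndrow, Pillai and Smith [8] prove limits for a different kind of subsampling, in which minibatches replace likelihood evaluations inside a chain. We know of no published upper or lower bound on the cost of subsample annealing for a DPMM.

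For finite mixtures, Tosh and Dasgupta [9] prove lower bounds for the Gibbs sampler, and Mou et al. [10] give a polynomial-time sampler for a symmetric two-component model. Ascolani, Manildo and Zanella [11] derive a Wright–Fisher limit at time scale $n^2$ when the target is the prior. They also give a nonreversible sampler with time scale $n$ in that case, and compare marginal with conditional samplers. Newman [3] proposes choosing a cluster before a point and demonstrates the benefit empirically.

That superfluous components carry weight about $n^{-1/2}$ is known for overfitted finite mixtures [12]. That DPMM posteriors keep extra clusters on single-Gaussian data is due to Miller and Harrison [13].

The proofs use several existing ideas:

- weak Poincaré inequalities [14], which were combined with annealing in [15];
- moment comparison by polynomial interpolation [16];
- the gamma representation of the posterior [17];
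- the Poincaré inequality for the gamma process (see [18]), of which we derive a localized form;
- coalescent duality and perturbed test functions [19].

## 5 Discussion

The exponent $3/2$ arises because a nonparametric prior keeps creating clusters too small for the likelihood to see. A schedule cannot concentrate its effort on those clusters, whereas the cluster scan can.

The results have three limitations.

1. The lower bound covers churn, but the upper bound does not. We show that churn cannot improve the exponent, and leave open whether the churning algorithm of [1] attains it.
2. The lower bounds are proved for $k=1$. This determines the worst-case order over finite mixtures, but not the order for each individual mixture.
3. The dimension and the true mixture are fixed, the covariance is known, and the base measure has compact support.

Cross-categorization, where [1] expects the largest gains, remains open.

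## A Proofs of the speedup

### A.1 Preliminaries

Write $|\Gamma|=\Gamma(1)$, $\ell_x(\theta)=\varphi_\theta(x)/p^*(x)$ and $\ell_i=\ell_{X_i}$. Then $\mathbb E\ell_i\equiv1$ and $G^*(\ell_i)=1$. For a large constant $C_0\ge2$, the function $b(x)=C_0e^{C_0|x|}$ satisfies
$$\|\ell_x\|_{C^2}\le b(x),\qquad \ell_x\ge1/b(x),\qquad |x-\theta|\le b(x)\quad\text{on }\Theta.$$
Put $b_i=b(X_i)$.

Call a random variable *tame* if each of its moments is bounded by a constant. The letter $V$ denotes a tame variable that is at least $1$, and we enlarge it finitely many times. The following are tame:

- averages of fixed powers of the $b_i$;
- $n^{-\eta}\max_{i\le n}b_i$, for each $\eta>0$;
- $n^{-1/2}\big\|\sum_{i\le n}\big(g(X_i)\ell_i-\mathbb E[g(X_i)\ell_i]\big)\big\|_{C^2}$, for fixed $g$ bounded by a power of $b$.

The last claim follows from Sobolev embedding and Rosenthal's inequality, applied to each derivative.

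Let $Q$ be the law of the gamma process $\Gamma=\sum_c w_c\delta_{\theta_c}$. Its atoms form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,H(d\theta)$. Under $Q$, the mass $|\Gamma|\sim\mathrm{Gamma}(\alpha,1)$ is independent of $\Gamma/|\Gamma|\sim\mathrm{DP}(\alpha H)$. Hence, for $0<t\le1$, the law of $t\Gamma$ has $Q$-density
$$t^{-\alpha}e^{-(1/t-1)|\Gamma|}.\tag{2}$$

We use the Mecke formula and the Poisson Poincaré inequality [20, Chapters 4 and 18]. The latter bounds the variance of a square-integrable function of a Poisson process by its expected squared change on adding a point, integrated against the intensity.

Define
$$\mathcal L(\Gamma)=\sum_{i\le n}\log\Gamma(\ell_i)-n(|\Gamma|-1),\qquad \Pi(d\Gamma)\propto e^{\mathcal L(\Gamma)}Q(d\Gamma).$$
Under $\Pi$, the measure $G=\Gamma/|\Gamma|$ has the DPMM posterior law. It is independent of $|\Gamma|$, which is Gamma with shape $n+\alpha$ and rate $n+1$.

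Given $\Gamma$, draw independent labels $c_i$ with
$$\mathbb P(c_i=c\mid\Gamma)=p_{ic}:=w_c\ell_i(\theta_c)/\Gamma(\ell_i).$$
The induced partition has law $\pi_n$. If $|\Gamma|\ge1/2$, then $p_{ic}\le2b_i^2w_c$.

Put $\varepsilon=n^{-1/2}$ and $\Delta=D(\Gamma)/\varepsilon$.

**Lemma 8.** *There is a tame function $V$ of the data such that $\mathcal L\le V\Delta-c\Delta^2$ when $|\Gamma|\le2$, and $\mathcal L\ge-V(\Delta+\Delta^2)$ when $|\Gamma|\ge1/2$.*

*Proof.* Let $\psi(x)=(\Gamma-G^*)(\ell_x)$ and $\psi_i=\psi(X_i)$, so that $|\psi|\le Db$. Then
$$\mathcal L=(\Gamma-G^*)\Big(\sum_i(\ell_i-1)\Big)-\sum_i\big(\psi_i-\log(1+\psi_i)\big).$$
The first term is at most $V\Delta$ in absolute value. When $|\Gamma|\ge1/2$, we have $\psi_i-\log(1+\psi_i)\le\psi_i^2/(1+\psi_i)\le2D^2b_i^3$. This proves the lower bound.

For the upper bound, let $Y(\theta)=\prod_j|\theta-\theta_j^*|^2$. If $\|g\|_{C^2}\le1$, some polynomial $\tilde g$ of bounded degree and coefficients matches $g$ to first order at each $\theta_j^*$. Thus $|g-\tilde g|\le CY$. Since $\Gamma\ge0$ and $G^*(Y)=0$,
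$$D\le C\sum_{|m|\le C}|(\Gamma-G^*)(\theta^m)|=C\sum_{|m|\le C}\big|\mathbb E[\mathrm{He}_m(X)\psi(X)]\big|,$$
where $\mathrm{He}_m$ are the Hermite polynomials and $X\sim p^*$.

Because $|\psi|\le Db$, we may restrict these expectations to $|X|\le R$ for a large constant $R$, at the price of doubling $C$. Replacing them by empirical averages then costs at most $V\varepsilon D$. Therefore
$$\frac1n\sum_{|X_i|\le R}|\psi_i|\ge cD-V\varepsilon D.$$
If $|\Gamma|\le2$ then $D\le3$, and Cauchy–Schwarz gives $\sum_{|X_i|\le R}\psi_i^2\ge c\Delta^2-V\Delta$. These $\psi_i$ are bounded, so each satisfies $\psi_i-\log(1+\psi_i)\ge c\psi_i^2$. The other summands are nonnegative. ∎

For $a=(w_j-w_j^*,\theta_j-\theta_j^*)_{j\le k}$, write $\Gamma_a=\sum_{j\le k}w_j\delta_{\theta_j}$. Define
$$\mathcal R(r)=\{\Gamma_a+\xi:\ |a|\le r,\ \xi\ge0,\ |\xi|\le r\},\qquad \lambda=k(d+1)+\alpha.$$
For small $r$ the decomposition is unique, and the Mecke formula gives
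$$Q(d\Gamma)\asymp da\,Q(d\xi)\quad\text{on }\mathcal R(r).\tag{3}$$

**Lemma 9.** *For $0<r\le1$ and $1\le M\le1/r$,*
$$Q(D\le r)\asymp r^\lambda,\qquad Q\big(D\le r,\ \Gamma\notin\mathcal R(Mr)\big)\le Cr^\lambda M^{-1/4}.$$

*Proof.* We may assume $r$ is small. The lower bound follows from (3) and $\mathcal R(cr)\subset\{D\le r\}$.

Let $h(\theta)=\min_j|\theta-\theta_j^*|^2\le CY(\theta)$, and let $W_j$ be the Voronoi cell of $\theta_j^*$. The functions $1_{W_j}$ and $(\theta-\theta_j^*)1_{W_j}$ differ from fixed smooth functions by at most $Ch$. So $D\le r$ implies
$$\Gamma(h)\le Cr,\qquad|\Gamma(W_j)-w_j^*|\le Cr,\qquad\Big|\int_{W_j}(\theta-\theta_j^*)\,d\Gamma\Big|\le Cr.\tag{4}$$

Let $\tilde Q$ be $Q$ tilted by $e^{-\xi(h)/r}$. The normalizer is $\exp(-\alpha\int\log(1+h/r)\,dH)\le Cr^\alpha$. Hence $Q\le Cr^\alpha\tilde Q$ on $\{\xi(h)\le Cr\}$. Under $\tilde Q$ the intensity is $\alpha w^{-1}e^{-w(1+h/r)}dw\,dH$, so
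$$\tilde{\mathbb E}\sum_cw_c^{1/4}\le C\int(r/h)^{1/4}dH\le Cr^{1/4}.\tag{5}$$
Fix a small constant $w_0\in(0,1)$. There are two cases.

*Some cell has no atom of weight at least $w_0$.* By (4), the atoms below $w_0$ then have total mass at least $c_1=\min_jw_j^*/2$. Take $t=\log(1/r)/(8w_0)$. By (5),
$$\tilde{\mathbb E}\exp\Big(t\sum_{w_c<w_0}w_c\Big)\le\exp(Cte^{tw_0}r^{1/4})\le C.$$
This case therefore has $Q$-probability at most $Cr^{c_1/(8w_0)}$. For small $w_0$ this is at most $Cr^{\lambda+1}\le Cr^\lambda/M$.

*Every cell has such an atom.* Select one per cell, call the remainder $\xi$, and apply the Mecke formula. Given $\xi$, the constraints (4) confine the selected atoms to a set of intensity at most $Cr^{k(d+1)}$. Also $Q(\xi(h)\le Cr)\le Cr^\alpha$. This proves $Q(D\le r)\le Cr^\lambda$, and with it the second bound for bounded $M$.

In this case (4) also gives $|a|\le C(r+|\xi|)$. For large $M$, the condition $\Gamma\notin\mathcal R(Mr)$ thus forces $|\xi|\ge cMr$. Since $|\xi|^{1/4}\le\sum_cw_c^{1/4}$, (5) bounds the $\tilde Q$-probability of this event by $CM^{-1/4}$. ∎

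### A.2 Proof of Lemma 1

By Lemmas 8 and 9, the set $\{\Delta\le1/2\}$ contributes at least $ce^{-2V}\varepsilon^\lambda$ to $\int e^{\mathcal L}dQ$. The shell $\{j\le\Delta<j+1,\ |\Gamma|\le2\}$ contributes at most $C(j+1)^\lambda e^{V(j+1)-cj^2}\varepsilon^\lambda$. Summing over shells gives
$$\Pi(\Delta>t,\ |\Gamma|\le2)\le Ce^{-ct^2}\qquad(t\ge CV).$$
On $\{|\Gamma|>2\}$, use $\Delta\le\sqrt n(|\Gamma|+1)$ and the Gamma law of $|\Gamma|$. It follows that $\Delta$ is tame under the joint law of the data and $\Gamma$.

Now $D(G)\le2D(\Gamma)$, the function $D$ is convex, and $G_z=\mathbb E[G\mid X_{1:n},z]$. Jensen's inequality proves (b).

The same sums, with $\Pi(|\Gamma|\le2)\ge c$, give $\int e^{\mathcal L}dQ\le e^{CV^2}\varepsilon^\lambda$. Thus, when $V\le u$,
$$\begin{aligned}\varepsilon^\lambda\,d\Pi/dQ&\le e^{Cu^2}&&\text{on }\{|\Gamma|\le2\},\\ \varepsilon^\lambda\,d\Pi/dQ&\ge e^{-Cu^2-u(\Delta+\Delta^2)}&&\text{on }\{|\Gamma|\ge1/2\}.\end{aligned}\tag{6}$$

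For large $u$ and $n\ge\exp(u^{10})$, put
$$M=e^{u^3},\qquad\mathcal B=\{\Delta\le u\}\cap\mathcal R(M\varepsilon).$$
Tameness, (6) and Lemma 9 give, for every $q$,
$$\mathbb E\,\Pi(\mathcal B^c)\le\mathbb P(V>u)+\mathbb P(\Delta>u)+e^{Cu^2}M^{-1/4}\le C_qu^{-q}.\tag{7}$$
On $\mathcal B$, the expected number of labels in $\xi$ is at most $2|\xi|\sum_ib_i^2\le VM\sqrt n$. Taking $u$ to be a large constant proves (a). ∎

### A.3 Proof of Lemma 2

Let $u=v^{1/10}$. When $V>u$, take $\delta=1$. Assume from now on that $V\le u$, and put $F(\Gamma)=\mathbb E[f(z)\mid\Gamma]$. The labels are independent given $\Gamma$, so the Efron–Stein inequality gives
$$\operatorname{Var}_{\pi_n}f\le\sum_i\pi_n\big((f-g_i)^2\big)+\operatorname{Var}_\Pi F.\tag{8}$$

Define a measure, a region and an energy by
$$\mathfrak m=\varepsilon^{-\lambda}\,da\,Q(d\xi),\qquad\mathcal U=\mathcal R(M\varepsilon)\cap\{\Delta\le Cu^4\},$$
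$$\mathcal D=\varepsilon^2|\nabla_aF|^2+\varepsilon\sum_{c\in\xi}w_c(\partial_{w_c}F)^2.$$
By (3) and (6), on $\mathcal U$ we have $\Pi\le e^{Cu^2}\mathfrak m$ and $\mathfrak m\le e^{Cu^9}\Pi$.

**Step 1: contract $\mathcal B$ into $\mathcal R(\varepsilon)$.** For $\Gamma=\Gamma_a+\xi\in\mathcal B$ and $1/M\le t\le1$, let $\Gamma^t=\Gamma_{ta}+t\xi$. Taylor's formula gives
$$D(\Gamma^t)\le tD(\Gamma)+C|a|^2\le2u\varepsilon,$$
so the path stays in $\mathcal U$. Cauchy–Schwarz gives $(\frac d{dt}F(\Gamma^t))^2\le2M^2\mathcal D(\Gamma^t)$. By (2), the map $\Gamma\mapsto\Gamma^t$ pushes $\mathfrak m$ forward to at most $M^\lambda\mathfrak m$. Hence, for any constant $F_0$,
$$\int_{\mathcal B}(F-F_0)^2d\Pi\le e^{Cu^3}\Big(\int_{\mathcal U}\mathcal D\,d\mathfrak m+\int_{\mathcal R(\varepsilon)}(F-F_0)^2d\mathfrak m\Big).\tag{9}$$

**Step 2: a Poincaré inequality near $G^*$.** Under $\mathfrak m_0$, let $a$ be uniform on $\{|a|\le\varepsilon\}$, and let $\xi$ be an independent Poisson process with intensity $\iota=\alpha w^{-1}e^{-w/\varepsilon}dw\,H(d\theta)$. By (2), $\mathfrak m_0\le C\mathfrak m$ everywhere, and $\mathfrak m\le C\mathfrak m_0$ on $\mathcal R(\varepsilon)$.

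Let $\chi$ equal $1$ on $[0,u^4\varepsilon]$, vanish beyond $2u^4\varepsilon$, and be linear in between. We apply the Poisson Poincaré inequality to $\chi(|\xi|)F$. Adding an atom $(w,\theta)$ changes this function by
$$\chi(|\xi|+w)\int_0^w\partial_yF(\Gamma+y\delta_\theta)\,dy+F(\Gamma)\big(\chi(|\xi|+w)-\chi(|\xi|)\big).$$

The square of the first term is at most $w\int_0^w1\{|\xi|+y\le2u^4\varepsilon\}(\partial_yF)^2dy$. Integrate against $\iota$, exchange the $w$ and $y$ integrals, and apply the Mecke formula. The result is
$$\varepsilon\,\mathbb E_{\mathfrak m_0}\Big[1\{|\xi|\le2u^4\varepsilon\}\sum_{c\in\xi}w_c(\partial_{w_c}F)^2\Big].$$

The square of the second term is at most $\|f\|_\infty^2(w/\varepsilon)^21\{|\xi|+w>u^4\varepsilon\}$. Since $\mathbb E_{\mathfrak m_0}e^{|\xi|/(2\varepsilon)}=2^\alpha$, its expected $\iota$-integral is at most $Ce^{-u^4/2}\|f\|_\infty^2$.

Tensorizing with the Poincaré inequality on the ball gives
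$$\operatorname{Var}_{\mathfrak m_0}(\chi F)\le C\int_{\mathcal U}\mathcal D\,d\mathfrak m+Ce^{-u^4/2}\|f\|_\infty^2.$$
Take $F_0=\mathfrak m_0(\chi F)$ in (9). Since $\chi=1$ on $\mathcal R(\varepsilon)$, for large $u$ we obtain
$$\operatorname{Var}_\Pi F\le e^{Cu^9}\int_{\mathcal U}\mathcal D\,d\Pi+\big(4\Pi(\mathcal B^c)+e^{-u}\big)\|f\|_\infty^2.\tag{10}$$

**Step 3: compare with the Gibbs sampler.** Vary one parameter of one atom $c$, and let $\gamma_i$ be the derivative of $\log(w_c\varphi_{\theta_c}(X_i))$. Since $g_i$ does not depend on $c_i$,
$$\partial F=\sum_i\gamma_i\,\mathbb E\big[(f-g_i)(1\{c_i=c\}-p_{ic})\mid\Gamma\big].$$
Cauchy–Schwarz gives $(\partial F)^2\le2e_c\sum_i\gamma_i^2p_{ic}$, where
$$e_c=\sum_i\mathbb E\big[(f-g_i)^2(1\{c_i=c\}+p_{ic})\mid\Gamma\big].$$
For a weight, $\gamma_i=1/w_c$. For a location coordinate, $|\gamma_i|\le b_i$. Put $\omega_c=1/(w_c+\varepsilon)$. Using $p_{ic}\le2b_i^2w_c$, we get on $\mathcal U$
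$$\mathcal D\le CV\Big(\sum_{c\notin\xi}e_c+\sqrt n\sum_{c\in\xi}e_c\Big)\le CVM\sum_c\omega_ce_c.\tag{11}$$

*Uniform scan.* We have $\omega_c\le\sqrt n$, and (1) gives $\int\sum_ce_c\,d\Pi=2n\mathcal E_n(f)$. The first term of (8) equals $n\mathcal E_n(f)$. The lemma follows from (7), (8), (10) and (11), because $e^{Cu^9}\le e^v$ for large $u$.

*Cluster scan.* By the Mecke formula, given $z$, the occupied atoms have $\mathrm{Gamma}(m_c,n+1)$ weights, and the unoccupied mass is $\mathrm{Gamma}(\alpha,n+1)$. Writing $m(i)$ for the size of the cluster of $i$, it follows that
$$\mathbb E[\omega_{c_i}\mid z]\le\frac{4n}{m(i)},\qquad\mathbb E\Big[\sum_c\omega_cw_c\,\Big|\,z\Big]\le K(z)+\alpha.$$
For singletons, the first bound uses $\omega_c\le\sqrt n$. Since $\sigma(z,i)=1/(K(z)m(i))$,
$$\int_{\mathcal U}\sum_c\omega_ce_c\,d\Pi\le Cn\max_ib_i^2\,\sum_i\pi_n\big(K^2\sigma(\cdot,i)(f-g_i)^2\big).$$
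The right side also bounds the first term of (8).

Let $\eta=(p-1)/3$, so that $\max_ib_i^2\le Vn^\eta$. Partitions with $K\le n^\eta$ contribute at most $CVn^p\mathcal E_n(f)$.

The other partitions have prior probability at most $Cn^\alpha2^{-n^\eta}$, because $\mathbb E2^K\le Cn^\alpha$ under the prior. By Lemmas 8 and 9, the marginal likelihood relative to $p^*$ is at least $ce^{-2V}\varepsilon^\lambda$. Bayes' formula therefore gives
$$\mathbb E[\pi_n(K>n^\eta);\,V\le u]\le n^C2^{-n^\eta}.$$
Since $n\ge e^v$, their contribution can be absorbed into $\delta$. ∎

### A.4 Proof of Lemma 3

Truncation does not increase $\mathcal E_m$. Applying Lemma 2 at size $m\ge n$ to $f$ truncated at $\pm\delta^{-1/4}\|f\|_4$ gives
$$\operatorname{Var}_{\pi_m}f\le2e^vm^p\mathcal E_m(f)+4\sqrt\delta\,\|f\|_4^2.\tag{12}$$

At size $m$, let $\bar G=\sum_z\pi_m(z)G_z$ and $U(z)=m\big(D(G_z)^2+D(\bar G)^2\big)$. By Lemma 1 and convexity, $U$ is tame when $z\sim\pi_m$.

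Suppose a measure has density $\rho$ with respect to $\pi_m$. By Bayes' formula, after assigning point $m+1$ its density with respect to $\pi_{m+1}$ is
$$\rho'=\rho(z)\,p_{\bar G}(X_{m+1})/p_{G_z}(X_{m+1}).$$
For $r\in\{2,4\}$, averaging over the new point $X\sim p^*$ gives
$$\mathbb E\|\rho'\|_r^r=\pi_m\Big(\rho^r\,\mathbb E\Big[\big(\bar G(\ell_X)/G_z(\ell_X)\big)^{r-1}\Big]\Big)\le\pi_m\big(\rho^r(1+C_1U/m)\big).$$
For the inequality, expand around $\bar G(\ell_X)=G_z(\ell_X)=1$. The linear terms have mean zero, and the remainder is at most $b(X)^CU/m$.

Let $L=v^2$. Divide $[n,n']$ into $O(L)$ stages of at most $n/L$ new points each. Markov kernels contract total variation. It therefore suffices to show that each stage, started from the exact posterior, has error $O(v^{-4})$.

Start a stage with $\rho=1$. Before each new point, discard some mass by multiplying $\rho$ by $\exp(-C_1(U-L)_+/m)$. The resulting measure is dominated by the true law. Each new point now multiplies $\mathbb E\|\rho\|_r^r$ by at most $e^{C_1L/n}$, and Gibbs steps do not increase it. So $\mathbb E\|\rho\|_4^4\le e^{C_1}$ throughout the stage. By Cauchy–Schwarz and tameness, the expected mass discarded during the stage is at most
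$$\frac CL\,\sup_m\big(\mathbb E\,\pi_m((U-L)_+^2)\big)^{1/2}\le Cv^{-8}.$$

Let $W=\mathbb E\|\rho\|_2^2-1$. Each new point increases $W$ by at most $CL/n$. For a Gibbs step, positive semidefiniteness gives $\|P_m\rho\|_2^2\le\|\rho\|_2^2-\mathcal E_m(\rho)$. Also $\operatorname{Var}\rho\ge\|\rho\|_2^2-1$, and
$$4\,\mathbb E[\sqrt\delta\,\|\rho\|_4^2]\le\delta':=Cv^{-8}.$$
By (12), each Gibbs step therefore multiplies $(W-\delta')_+$ by at most $1-ce^{-v}n^{-p}$. At the end of the stage,
$$W\le\delta'+\frac{CL}n\sum_{j\ge1}\exp\Big(-\frac{cjT}{e^vn^p}\Big)\le\delta'+\frac{CLe^vn^{p-1}}T\le Cv^{-8}.$$
Finally, $\mathbb E\|\rho-1\|_2^2$ equals $W$ plus twice the expected discarded mass. So the stage has error $O(v^{-4})$. ∎

### A.5 Proof of Theorem 4

Take $p=3/2$ in case (a) and $p=1+\eta/2$ in case (b). In both cases $A=T/N^{p-1}\to\infty$.

Fix a large $i_0$. At size $2^{i_0}$, the chain is irreducible and aperiodic on a finite set, for every dataset. Since $T\to\infty$, the error at that size tends to zero by dominated convergence.

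For $i\ge i_0$ with $2^i\le N$, apply Lemma 3 from size $2^i$ to size $\min(2^{i+1},N)$, with
$$v_i=\min\Big\{i\log2,\ \tfrac12\log\big(A(N/2^i)^{p-1}\big)\Big\}.$$
These errors add up to at most $C\sum_iv_i^{-2}\le C/i_0+C/\log A$. Let $N\to\infty$ and then $i_0\to\infty$. ∎

## B Proofs of the barriers

### B.1 Proof of Lemma 5

Translate so that $\theta_1^*=0$. We may assume that $N$ is large, that $\eta$ is small, and that $\eta\ge N^{-1/4}$.

After operation $t$, let $S_t$ be the set of assigned indices and $n_t=|S_t|$. Let $y_t$ be the number of spurious points and $s_t=y_t/n_t$.

The indices used by the schedule are independent of the data. Hence the variables listed in A.1 remain tame when formed over $S_t$, and so does $b_a$ for the index $a$ being assigned. All these bounds are uniform in $t$ and in the schedule.

When we study a single operation, unprimed and primed quantities are the values before and after it. We write $\mathbb E_\circ$ for expectation given the data, the past and, at an assignment, the index $a$.

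**Step 1: the final window.** Put $j_B=B^{1/3}/\eta\le N/2$ and $J=B^{1/3}/\sqrt\eta\ge N^{1/3}$. Define, backwards in time,
$$j_{t-1}=\begin{cases}j_t&\text{if operation $t$ is a removal},\\ j_t-(j_t/n_t)^2&\text{if it is an assignment}.\end{cases}$$
Stop at the first $t_0$ reached with $j_{t_0}\le J$. Backward induction gives $j_t\le n_t$, so $t_0$ exists because the schedule starts empty. On the window $t_0\le t\le B$ we have $n_t\ge j_t\ge J-1$.

At an assignment, $1/j_{t-1}-1/j_t\ge n_t^{-2}$. Each removal from size $n$ can be matched with a distinct later assignment up to size $n$. Hence $\sum_{t>t_0}n_t^{-2}\le C/J$, and Hölder's inequality gives
$$\sum_{t>t_0}\Big(n_t^{-3/2}+\frac1{Jn_t}\Big)\le C\Big(\frac B{J^3}\Big)^{1/4}+C\Big(\frac B{J^3}\Big)^{1/2}\le C\eta^{3/8}.\tag{13}$$

**Step 2: spurious points are not extreme.** Let $A_t$ be the average of $b_i^4$ over the spurious points, or $0$ if there are none. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,1]$. Put $\Psi_t=\chi(s_t)A_t$. We claim that
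$$\mathbb E\Psi_t\le C\qquad(t\ge t_0).\tag{14}$$

Consider the operations after the last time at which $n_t\le N^{1/4}$. Let $\beta=\max_{i\le N}b_i^4$, whose moments are all $N^{o(1)}$. If $s>0.4$ then $\Psi=\Psi'=0$. Otherwise the operation does not change which cluster is largest.

At a removal, $s$ is a martingale with steps $O(1/n)$. Also $A$ is a supermartingale with $\mathbb E_\circ|A'-A|\le C\beta/n$. Hence
$$\mathbb E_\circ(\Psi'-\Psi)\le C\beta/n^2,\qquad\mathbb E_\circ|\Psi'-\Psi|\le C\beta/n.$$

At an assignment, the probability $q$ that $a$ becomes spurious satisfies
$$b_a^{-3}\,\frac{y+1}n\le q\le b_a^3\,\frac{y+1}n,\tag{15}$$
provided $C_0$ is large. On that event $A'-A=(b_a^4-A)/(y+1)$. The factor $\chi(s)$ changes only when $y\ge n/5$, and then $A'\le V$. Thus
$$\mathbb E_\circ(\Psi'-\Psi)\le(V-b_a^{-3}\Psi)/n.$$

To average the random rate $b_a^{-3}$, let $\bar g=\mathbb Eb_1^{-3}$ and let $\hat g_t$ be the mean of $b_i^{-3}$ over $S_t$. Put $\tilde\Psi=(1+\hat g-\bar g)\Psi$, which is within a constant factor of $\Psi$. At an assignment, $\hat g'-\hat g=(b_a^{-3}-\hat g)/(n+1)$ and $|\hat g-\bar g|\le Vn^{-1/2}$. So
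$$\mathbb E_\circ(\tilde\Psi'-\tilde\Psi)\le(V-\bar g\Psi)/n+V\beta n^{-3/2}.$$
At a removal, $\hat g$ is a martingale with steps $O(1/n)$, so $\mathbb E_\circ(\tilde\Psi'-\tilde\Psi)\le C\beta/n^2$.

It follows that $\zeta_t=\mathbb E\tilde\Psi_t-N^{-1/5}\log(N/n_t)$ does not increase at removals, and satisfies $\zeta'\le(1-c/n)\zeta+C/n$ at assignments. Its initial value is at most $N^{o(1)}$. By time $t_0$, an assignment has occurred at every size between $N^{1/4}$ and $N^{1/3}/2$. These shrink $(\zeta-C/c)_+$ by a positive power of $N$, which proves (14).

**Step 3: a corrected generating function.** Let $\mu_t=\sum_cm_cH_c$, summed over all clusters but the largest, so that $|\mu_t|=y_t$. Define
$$\vartheta_t=\frac{j_t}{n_t},\qquad\phi_t=(1-\vartheta_t)^{y_t},\qquad\Lambda_t=\frac{\vartheta_t\phi_t}{n_t}\,\mu_t,$$
$$Z_t=\sum_{i\in S_t}(\ell_i-1),\qquad\Phi_t=\phi_t+\Lambda_t(Z_t).$$
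The correction $\Lambda(Z)$ will cancel the dependence on which point is assigned. Since $|\Lambda|\le1/n$ and $\|Z\|_{C^2}\le V\sqrt n$, we have $|\Phi-\phi|\le Vn^{-1/2}$.

We claim that every operation in the window satisfies
$$\mathbb E_\circ\Phi'\le\Big(1-c\Big(1-\frac j{j'}\Big)\Big)\Phi+\mathrm{err},\qquad\mathrm{err}=V(1+\sqrt\Psi)\Big(n^{-3/2}+\frac1{Jn}\Big).\tag{16}$$
If $s>1/4$, both $|\Phi|$ and $|\Phi'|$ are at most $Ve^{-J/6}$, and (16) holds. So assume $s\le1/4$, in which case $\Psi=A$.

*The change in $\Lambda$.* Let $\|\cdot\|_*$ be the norm dual to $C^2(\Theta)$. Each $H_c$ is within a constant factor of a Gaussian with covariance $I/m_c$ conditioned on a cube. Its total variance is therefore at most $C/m_c$. For a cluster $c$ with $m$ points and an additional point $i$,
$$(m+1)H_{c\cup i}(g)-mH_c(g)=H_{c\cup i}(g)+m\,\frac{\operatorname{Cov}_{H_c}(g,\ell_i)}{H_c(\ell_i)}.$$
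So $\|\mu'-\mu\|_*\le Cb_i^2$ when $i$ joins or leaves the spurious set, and $\mu'=\mu$ otherwise.

Also $|\vartheta'-\vartheta|\le C\vartheta/n$. If the spurious set is unchanged, this gives $\|\Lambda'-\Lambda\|_*\le C/n^2$. If $i$ joins or leaves it, we get
$$\|\Lambda'-\Lambda\|_*\le C/n^2+Cb_i^2\,(\vartheta/n)\,e^{-\vartheta y/4}.$$
At a removal, each spurious point leaves with probability $1/n$, and the mean of $b_i^2$ over these points is at most $\sqrt\Psi$. At an assignment, use (15). In both cases $\|Z'\|_{C^2}\le V\sqrt n$ for every outcome. Therefore
$$\mathbb E_\circ|(\Lambda'-\Lambda)(Z')|\le V(1+\sqrt\Psi)\,n^{-3/2}.\tag{17}$$

*Removals.* Here $j=j'$ and $1-\vartheta=1-\vartheta'+\vartheta'/n$. The binomial theorem gives
$$\mathbb E_\circ\phi'=(1-\vartheta')^y+\frac yn\,\vartheta'(1-\vartheta')^{y-1}\le\phi.$$
Since the removal is uniform, $\mathbb E_\circ\Lambda(Z')=(1-1/n)\Lambda(Z)=\Lambda(Z)+O(Vn^{-3/2})$. Together with (17), this proves (16).

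*Assignments.* Let $H_1$ be the parameter posterior of the largest cluster, and $\bar X_1$ its sample mean. Since $0$ is interior to the bounded set $\Theta$,
$$\int|\theta|\,dH_1\le C(|\bar X_1|+n^{-1/2})\le Vn^{-1/2}+Cs\sqrt\Psi.$$
The second inequality comes from subtracting the spurious points from $\sum_{i\in S}X_i$. Now
$$q=\frac{(\mu+\alpha H)(\ell_a)}{(n-y)H_1(\ell_a)+(\mu+\alpha H)(\ell_a)}.$$
We have $\ell_a(0)=1$, and the denominator is at least $n/b_a$. Hence
$$\Big|q-\frac{(\mu+\alpha H)(\ell_a)}n\Big|\le V\,\frac{y+1}n\Big(n^{-1/2}+s(1+\sqrt\Psi)\Big).$$
Multiplied by $\vartheta'(1-\vartheta')^y$, this is at most $\mathrm{err}$, because $s=\vartheta y/j\le2\vartheta y/J$.

Since $\mathbb E_\circ\phi'=(1-\vartheta')^y(1-\vartheta'q)$ and $\mu(\ell_a)=y+\mu(\ell_a-1)$,
$$\begin{aligned}\mathbb E_\circ\phi'\le{}&(1-\vartheta')^y\Big(1-\frac{\vartheta'y}n\Big)-(1-\vartheta')^y\,\frac{\vartheta'}n\,\mu(\ell_a-1)\\&-(1-\vartheta')^y\,\frac{\vartheta'}n\,\alpha H(\ell_a)+\mathrm{err}.\end{aligned}$$
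We treat the three terms in order.

1. The recursion for $j$ says that $1-\vartheta=(1-\vartheta')(1-\vartheta'/n)$. By Bernoulli's inequality, the first term is at most $\phi$.
2. The second term is $-\Lambda(\ell_a-1)+O(V/n^2)$. It cancels against $\Lambda(Z')-\Lambda(Z)=\Lambda(\ell_a-1)$.
3. We have $H(\ell_a)=\int e^{\theta\cdot X_a-|\theta|^2/2}dH\ge c$, because $0$ is interior. Also $(1-\vartheta')^y\ge\phi$ and $\vartheta'/n\ge1-j/j'$. So the third term is at most $-c(1-j/j')\phi$. Replacing $\phi$ by $\Phi$ here costs at most $Vn^{-3/2}$.

Together with (17), this proves (16).

**Step 4: conclusion.** By (13), (14) and Cauchy–Schwarz, the expected errors in (16) sum to at most $C\eta^{3/8}$. The contraction factors are deterministic, and their product is at most $(J/j_B)^{c}=\eta^{c/2}$ after decreasing $c$. Since $\mathbb E\Phi_{t_0}\le C$,
$$\mathbb E\phi_B\le C\big(\eta^{c/2}+\eta^{3/8}+N^{-1/2}\big).$$
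If $s_B\le\eta B^{-1/3}=1/j_B$, then $\vartheta_By_B\le1$. Because $\vartheta_B\le1/2$, this gives $\phi_B\ge1/4$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 6

Since $B=o(N^{3/2})$, we can let $\eta\to0$ so slowly that $\eta B^{-1/3}\sqrt N\to\infty$. Consider the set of partitions with $s\le\eta B^{-1/3}$. Its expected posterior probability tends to $1$ by Lemma 1(a). Its probability under the schedule tends to $0$ by Lemma 5. ∎

### B.3 Proof of Theorem 7

We use Carne's inequality [21]. If $P$ is $\pi$-reversible and the sets $A,E$ are at least $r$ transitions apart, then
$$\langle1_A,P^B1_E\rangle_\pi\le2e^{-r^2/(2B)}.$$
Indeed, $P^B$ is the average of the Chebyshev polynomials $T_{|j|}(P)$ over the endpoint $j$ of a $B$-step simple random walk. Each has norm at most $1$, and those with $|j|<r$ contribute nothing.

The initial partition $z_0$ has density $\rho(z)=p(X)/p(X\mid z)$ with respect to $\pi_N$, where $p(X)$ is the marginal likelihood of the data. Write $p^*(X)=\prod_ip^*(X_i)$. The ratio $p(X)/p^*(X)$ has mean $1$.

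For fixed $z$, restrict each cluster parameter to the ball of radius $N^{-1/2}$ around $\theta_1^*$ and apply Jensen's inequality. This gives
$$\mathbb E\log\frac{p^*(X)}{p(X\mid z)}\le CK(z)\log N.$$
The negative part of this logarithm has mean at most $1$. The partition $z_0$ is independent of the data, and $\mathbb EK(z_0)\le C\log N$. So for any $\kappa\to\infty$, we have $\rho(z_0)\le e^{\kappa\log^2N}$ with probability tending to $1$.

Under the prior, the fraction of points in the largest cluster converges to a limit that is almost surely less than $1$. Hence, for any $\eta\to0$, with probability tending to $1$ the partition $z_0$ lies in
$$A=\{z:\ s(z)\ge\eta,\ \rho(z)\le e^{\kappa\log^2N}\}.$$
Let $E=\{z:s(z)\le\eta/2\}$. One step changes $s$ by at most $1/N$, so
$$\mathbb P(z_0\in A,\ z_B\in E)\le2\exp\Big(\kappa\log^2N-\frac{\eta^2N^2}{8B}\Big).$$
If $B=o(N^2/\log^2N)$, this tends to $0$ when $\kappa\to\infty$ and $\eta\to0$ slowly enough. On the other hand, $\mathbb E\pi_N(E)\to1$ by Lemma 1(a). ∎
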